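# Consistent and efficient semiparametric regression model selection: exact conditions on the design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Tsai (1999) left open whether the penalty $2N+p\log n$, for $N$ spline coefficients and $p$ explanatory variables, selects the variables of a partially linear model consistently while estimating its mean efficiently. We settle this question for equally spaced knots (up to $n/4$ of them), a fixed number of candidate variables, a nondegenerate random design and sub-Gaussian noise. Let $g$ be the regression of the explanatory variables on the smoothing variable. The criterion has both properties, for all designs with this $g$ and all square-integrable nonparametric components other than splines, if and only if the partial Bernstein–Szász sums of $g$ are $o(\sqrt{\log n})$. Half a derivative of $g$ in $L_2$ is enough. One jump in $g$ destroys consistency, even when the nonparametric component has as many square-integrable derivatives as the degree of the splines. We also show that boundedness of the same sums is the exact condition under which, for all such smooth non-spline components, SIC is consistent and AIC and AICC select variables as they would in an ordinary linear regression.

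*Keywords:* AICC; Asymptotic efficiency; B-spline function; Confounding; Consistency; Partially linear model

## 1. Introduction

A regression model is usually selected either to predict well or to identify the variables that matter. In linear regression these aims lead to different criteria. AIC (Akaike, 1973) and its corrected version AICC (Hurvich and Tsai, 1989) are efficient when no candidate is exactly true: the selected fit is asymptotically as good as the best candidate (Shibata, 1981; Li, 1987). SIC (Schwarz, 1978) is consistent when some candidate is true (Nishii, 1984). Yang (2005) showed that consistency is incompatible with the parametric minimax rate.

In the semiparametric model $Y=X^\top\beta+h(T)+\varepsilon$ both aims arise at once, because $\beta$ has a true set of nonzero coordinates whereas $h$ can only be approximated. Shi and Tsai (1999) derived AICC for the joint choice of variables and spline knots, and proved its efficiency. They ended with two unproved statements. The first is that a criterion selects the parametric component much as it would select variables in a parametric regression. The second, suggested by their referee, is that charging 2 for each spline coefficient and $\log n$ for each variable gives efficiency and consistency together.

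The difficulty is the bias of the spline. An efficient choice of knots leaves part of $h$ in the residuals, and an irrelevant variable that depends on $T$ can fit that part. Rice (1986) showed that smoothing tuned to $h$ can bias the estimate of $\beta$. For suitable estimators the bias is bounded by the product of the approximation errors of $h$ and of $g(t)=E(X\mid T=t)$ (Speckman, 1988; Chen, 1988; Donald and Newey, 1994). Accordingly, smoothness of both functions is usually assumed, as in Chen and Shiau's (1994) study of data-driven smoothing.

Chen and Chen (1991) considered consistent variable selection in this model, and the closest result to ours is that of Bunea (2004). She requires fewer error moments than we do, but assumes smoothness above $1/2$ for $h$ and above $3/4$ for $g$. She argues that an additive penalty is too small to control the bias, and obtains consistency with a product penalty and a deterministic number of knots. When the smoothness is unknown, the resulting estimate of $h$ has a suboptimal rate. The shrinkage methods of Li and Liang (2008) and Xie and Huang (2009) also assume a smooth nonparametric component.

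In this paper we determine when each of the two statements is true, for equally spaced knots and under Assumptions 1–3 below. Both answers depend on a single sequence $D_n(g)$. The referee's criterion needs no smoothness of $h$ if $D_n(g)=o(\sqrt{\log n})$. If this condition fails, Sobolev smoothness of $h$ up to the degree of the splines does not rescue it. The analogy with parametric regression holds exactly when $D_n(g)$ is bounded. Section 2 describes the models and criteria, Section 3 states the results, and Section 4 gives examples. Section 5 discusses their scope. Proofs are in the appendices.

## 2. Selection criteria for semiparametric models

### 2.1. The true model

We observe $n$ independent copies of $(X,T,Y)$, where

$$Y=X^\top\beta+h(T)+\varepsilon,\qquad X=g(T)+\eta,\qquad E(\eta\mid T)=0. \tag{2.1}$$

Here $X\in R^q$ with $q$ fixed, $T\in[0,1]$, and $h$ and the coordinates of $g$ belong to $L_2[0,1]$. Let $S_0=\{j:\beta_j\ne0\}$ and $\Sigma=E(\eta\eta^\top)$. We call the law of $(X,T)$ the *design*.

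In sample formulas $Y,h,\varepsilon$ are $n$-vectors, $X,g,\eta$ are $n\times q$ matrices, and $\mu=X\beta+h$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_n=n^{-1/2}\|\cdot\|$, $|\cdot|$ for the norm of $R^q$, and $\|\cdot\|_2$ for that of $L_2[0,1]$.

### 2.2. The spline spaces

Fix $m\ge1$. Let $V_k$ be the space of splines of degree $m$ with simple knots $1/k,\dots,(k-1)/k$ (Schumaker, 1981). Let $\mathcal K$ be any set of positive integers that contains 1 and is closed under doubling, and put $\mathcal K_n=\{k\in\mathcal K:k\le n/4\}$. The main examples are the set of all positive integers and the *dyadic* set $\{1,2,4,\dots\}$. We say that $h$ is *not a spline* if it belongs to no $V_k$ with $k\in\mathcal K$.

Let $P_k$ be the projection of $R^n$ onto the sampled elements of $V_k$. Put $Q_k=I-P_k$ and $N(k)=\operatorname{rank}P_k\le k+m$.

### 2.3. The candidate models and their criteria

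A candidate $\lambda=(S,k)$ consists of a set $S\subseteq\{1,\dots,q\}$ of $p$ variables and a value $k\in\mathcal K_n$. Its least squares fit has hat matrix $H(\lambda)$, residual sum of squares $\mathrm{RSS}(\lambda)=n\hat\sigma^2(\lambda)$, and coefficient vector $\hat\beta(\lambda)$, which is zero outside $S$. With $N=N(k)$, and ignoring constants,

$$\begin{aligned}
\mathrm{AIC}&=n\log\hat\sigma^2+2(N+p),\\
\mathrm{AICC}&=n\log\hat\sigma^2+2n(N+p+1)/(n-N-p-2),\\
\mathrm{SIC}&=n\log\hat\sigma^2+(N+p)\log n.
\end{aligned}$$

A *mixed criterion* is

$$\mathrm{AIC}+(a_n-2)p\quad\text{or}\quad\mathrm{AICC}+(a_n-2)p,\qquad a_n=A(\log n)^\gamma, \tag{2.2}$$

where $A>0$ and $\gamma\ge1$. The referee's proposal is the first of these with $A=\gamma=1$.

All the criteria have the form

$$\mathrm{IC}(\lambda)=n\log\hat\sigma^2(\lambda)+w(N+p)+(a_n-b_n)p.$$

Here $b_n=\log n$ for SIC and $b_n=2$ otherwise, and $a_n=b_n$ for the three unmixed criteria. For large $n$, over the dimensions that occur,

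$$b_n\le w(d+1)-w(d)\le4b_n. \tag{2.3}$$

### 2.4. Selection procedure

Let $\hat k(S)$ be the smallest minimizer of $\mathrm{IC}(S,\cdot)$, and let $\hat S$ minimize $\mathrm{IC}\{S,\hat k(S)\}$. Put $\hat\lambda=(\hat S,\hat k(\hat S))$ and $\hat\beta=\hat\beta(\hat\lambda)$.

## 3. The consistency and efficiency of the selection

Let $U_n(\lambda)=\|H(\lambda)Y-\mu\|_n^2$, and let $L_n(\lambda)$ be its expectation given all $(X_i,T_i)$. A criterion is *consistent* if $\Pr(\hat S=S_0)\to1$. It is *efficient* if $L_n(\hat\lambda)/\min_\lambda L_n(\lambda)$ and $U_n(\hat\lambda)/\min_\lambda U_n(\lambda)$ both tend to one in probability. The following assumptions are in force throughout.

**Assumption 1.** $T$ has a density on $[0,1]$ that is bounded away from zero and infinity.

**Assumption 2.** For some $\tau_0,\tau>0$, almost surely $\operatorname{cov}(\eta\mid T)\ge\tau_0^2I$ and $E\{\exp(v^\top\eta)\mid T\}\le\exp(\tau^2|v|^2/2)$ for all $v$.

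**Assumption 3.** $\varepsilon$ is independent of $(X,T)$ and sub-Gaussian, with mean zero and variance $\sigma^2>0$.

Let $W^m$ be the Sobolev space of functions on $[0,1]$ with $m$ square-integrable derivatives. For $f\in L_2$ put

$$\omega(f,t)=\inf_{\phi\in W^1}\{\|f-\phi\|_2+t\|\phi'\|_2\},\qquad D_n(f)=\sum_{0\le j\le\log_2n}2^{j/2}\omega(f,2^{-j}). \tag{3.1}$$

Up to constant factors, $\omega$ is the $L_2$ modulus of continuity (DeVore and Lorentz, 1993, Chapter 6), and $D_n(f)$ is $\sum_{k\le n}k^{-1/2}\omega(f,1/k)$. This is the series in the Bernstein–Szász test for absolute convergence of Fourier series (Zygmund, 1959, Chapter VI). Let $D_n(g)$ be the maximum of (3.1) over the coordinates of $g$, and let $D_\infty(g)$ be its limit.

A property holds for *typical* $h\in W^m$ if it holds outside a set of first category. Such functions are dense in $W^m$. They may be taken not to be splines, since the splines form a set of first category.

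**Theorem 1.** *Consider a mixed criterion (2.2).*

(1) *Suppose that $D_n(g)=o(\sqrt{a_n})$. Let $\beta$ be fixed or, more generally, let it depend on $n$ with*

$$n\min_{j\in S_0}\beta_j^2/a_n\to\infty. \tag{3.2}$$

*Then the criterion is consistent for every $h\in L_2$, and efficient for every $h\in L_2$ that is not a spline. If $\mathcal K$ is dyadic, consistency is uniform over bounded sets of $h$ in $L_2$.*

(2) *There is a constant $C_0$, depending only on $m$, $\gamma$ and the bounds in Assumption 1, with the following property. If $\limsup D_n(g)/\sqrt{a_n}>C_0\tau$ and $\beta=0$, then for typical $h\in W^m$,*

$$\limsup_{n\to\infty}\Pr(\hat S\ne S_0)=1. \tag{3.3}$$

**Proof.** See Appendices D and F.

Taking $a_n=\log n$ in the next corollary answers the referee's question.

**Corollary 1.** *For a given $g$ and a mixed criterion, the following are equivalent.*

(a) *$D_n(g)=o(\sqrt{a_n})$.*

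(b) *For all designs with $E(X\mid T)=g(T)$ and all $\beta$, the criterion is consistent and efficient for every $h\in L_2$ that is not a spline.*

(c) *For all such designs and all $\beta$, it is consistent for every $h\in W^m$ that is not a spline.*

**Proof.** Part (1) of Theorem 1 shows that (a) implies (b), which implies (c). If (a) fails, take $\eta\sim N(0,\tau^2I)$ independent of $T$, with $\tau$ small enough for Part (2) to apply. ∎

The bound by a product of approximation errors cannot give Theorem 1, because the approximation error of $h$ may decrease arbitrarily slowly. We use instead the following property of the selected residuals. It holds for every data set and does not involve $h$.

**Lemma.** *Suppose that (2.3) holds. Fix $S$, let $k=\hat k(S)$, and let $r$ be the residual vector of $(S,k)$. Then for every $f\in R^n$,*

$$|f^\top r|\le(8b_n)^{1/2}\,\hat\sigma(S,k)\sum_{l\in\{k,2k,4k,\dots\},\ l\le n/4}l^{1/2}\|Q_lf\|. \tag{3.4}$$

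**Proof.** See Appendix A.

Least squares makes the residuals orthogonal to the selected splines. The lemma says that minimizing the criterion also limits their correlation with all finer splines. This is related to the plug-in property of Bickel and Ritov (2003), and to Nickl's (2007) use of the optimality conditions of a nonparametric maximum likelihood estimator. Here the optimality condition is that of the selection criterion.

We next make precise the analogy with parametric regression. A statistician who knew $E(X\mid T)$ and $E(Y\mid T)$ could subtract them and obtain the linear model $\tilde Y=\eta^\top\beta+\varepsilon$. Let $\tilde S$ and $\tilde\beta$ be the set and the estimate chosen in this model by the same criterion, with $N=0$.

**Theorem 2.** (1) *Suppose that $D_\infty(g)<\infty$ and that $h\in L_2$ is not a spline. Then SIC is consistent under (3.2). Suppose also that $\mathcal K$ is dyadic or that $\omega(h,t)^2\log(1/t)\to0$ as $t\to0$. Then AIC and AICC satisfy*

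$$\sup_{\beta\in R^q}\Pr\big(\hat S\ne\tilde S\ \text{ or }\ \sqrt n\,|\hat\beta-\tilde\beta|>t\big)\to0\quad\text{for every }t>0, \tag{3.5}$$

*and, for fixed $\beta$, each mixed criterion satisfies*

$$\sqrt n(\hat\beta-\beta)_{S_0}\to N\{0,\sigma^2(\Sigma_{S_0S_0})^{-1}\}\quad\text{in distribution}. \tag{3.6}$$

(2) *Suppose that $D_\infty(g)=\infty$ and $\beta=0$. Then AIC, AICC and SIC all satisfy (3.3) for typical $h\in W^m$.*

**Proof.** See Appendices D, E and F.

For normal errors, the covariance in (3.6) is the semiparametric efficiency bound with $S_0$ known. Thus, under the conditions of Part (1), one minimization finds the right variables, estimates their coefficients efficiently, and attains the best candidate risk for the mean. No undersmoothing is needed.

**Corollary 2.** *For a given design, the following are equivalent.*

(a) *$D_\infty(g)<\infty$.*

(b) *SIC is consistent for all $\beta$ and every $h\in W^m$ that is not a spline.*

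(c) *AICC satisfies (3.5) for every such $h$.*

*AIC may replace AICC in* (c).

**Proof.** Functions in $W^m$ have $\omega(h,t)=O(t)$, so (a) implies (b) and (c). When $\beta=0$, the probability that AIC or AICC gives $\tilde S=\emptyset$ has a positive limit. Hence (3.3) contradicts both (b) and (c). ∎

## 4. Examples

If $f$ has cosine coefficients $c_l$, coordinatewise minimization gives $\omega(f,t)^2\asymp\sum_lc_l^2\min(1,l^2t^2)$. The orders below follow from this formula or from the modulus of continuity.

### 4.1. Smooth dependence

If $g$ is Hölder continuous of order greater than $1/2$, then $D_\infty(g)<\infty$. This includes the linear dependence simulated by Shi and Tsai (1999, Section 4.2), which they found to have no effect on the comparison of criteria.

### 4.2. Half a derivative

If $\sum_llc_l^2<\infty$, then $\sum_j2^j\omega(g,2^{-j})^2<\infty$. Applying the Cauchy–Schwarz inequality to the tail of (3.1) gives $D_n(g)=o(\sqrt{\log n})$. For example,

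$$g(t)=\sum_{j\ge1}j^{-1}2^{-j/2}\cos(2^j\pi t) \tag{4.1}$$

has $D_n(g)\asymp\log\log n$. For this $g$ the referee's criterion is consistent for every $h\in L_2$, while SIC is inconsistent for typical $h\in W^m$. The heavier charge on knots in SIC leaves more of $h$ for an irrelevant variable to fit.

### 4.3. One jump

Let $X$ be a treatment indicator with $\Pr(X=1\mid T)=1/4$ for $T<1/2$ and $3/4$ otherwise. Then $\omega(g,t)\asymp t^{1/2}$ and $D_n(g)\asymp\log n$. For typical $h\in W^m$, the referee's criterion selects an ineffective treatment with probability tending to one along a subsequence. The same is true of (2.2) for every $\gamma<2$. Every $\gamma>2$ gives consistency, for this $g$ and for all $g$ of bounded variation.

Table 1
Whether the property holds for every $h\in W^m$ that is not a spline

| $g$ | Order of $D_n(g)$ | (3.5), and consistency of SIC | Consistency of (2.2), $\gamma=1$ | Consistency of (2.2), $\gamma>2$ |
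|---|---|---|---|---|
| Hölder of order $>1/2$ | $O(1)$ | yes | yes | yes |
| Eq. (4.1) | $\log\log n$ | no | yes | yes |
| Nonconstant step function | $\log n$ | no | no | yes |
| $\omega(g,t)\asymp t^s$, $0<s<1/2$ | $n^{1/2-s}$ | no | no | no |

## 5. Discussion

Both statements of Shi and Tsai are correct when the explanatory variables depend smoothly enough on $T$, and both fail for a design with one jump. Over the range from $L_2$ to $W^m$, the smoothness of $h$ has no influence on the condition for consistency. In the boundary examples the failures develop logarithmically, and we make no claim about their size in small samples.

The bound $n/4$ on the number of knots allows for very rough $h$. An efficient selection has $k=O_p(n\min L_n)$, so any bound of larger order than this selects the same model with probability tending to one. The proof of the negative results is unchanged for any smaller bound that tends to infinity.

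We have not treated knot locations chosen by stepwise search, as in the simulations of Shi and Tsai, nor multivariate $T$ or a growing number of variables.

## Appendix A. The proof of the Lemma

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $n$.

Let $l_i=2^ik$ for $0\le i\le i_*$, where $l_{i_*}\le n/4<2l_{i_*}$. We may assume $r\neq0$. Since $V_k\subseteq V_{l_i}$, adding $P_{l_i}r$ to the fit gives an element of the model $(S,l_i)$. Hence $\mathrm{RSS}(S,l_i)\le\|r\|^2-\|P_{l_i}r\|^2$.

Also $N(l_i)-N(k)\le l_i-k$. The optimality of $k$ and (2.3) therefore give $\mathrm{RSS}(S,l_i)\ge\|r\|^2\exp(-4b_nl_i/n)$. It follows that

$$\|P_{l_i}r\|^2\le4b_nl_i\hat\sigma^2=8b_nl_{i-1}\hat\sigma^2\quad(i\ge1),\qquad\|r\|^2=n\hat\sigma^2\le8b_nl_{i_*}\hat\sigma^2.$$

As $P_kr=0$,

$$f^\top r=\sum_{i=1}^{i_*}(Q_{l_{i-1}}f)^\top P_{l_i}r+(Q_{l_{i_*}}f)^\top r.$$

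The Cauchy–Schwarz inequality now gives (3.4). ∎

## Appendix B. Bounds that are uniform in the number of knots

*Approximation.* The B-splines $B_i$ of $V_l$ are nonnegative, sum to one, and have supports of length at most $(m+1)/l$. Choose $t_i$ in the support of $B_i$. For $\phi\in W^1$ and $l\ge2^j$,

$$\Big|\phi(t)-\sum_i\phi(t_i)B_i(t)\Big|\le\int_{|x-t|\le(m+1)2^{-j}}|\phi'(x)|\,dx. \tag{B.1}$$

The right side does not depend on $l$, and its $L_2$ norm is at most $2(m+1)2^{-j}\|\phi'\|_2$. Take $\phi$ nearly optimal in (3.1) and add $|f-\phi|$. We obtain a function $G_j$ such that

$$\|Q_lf\|_n\le\|G_j\|_n\ \text{ for all }l\ge2^j,\qquad\|G_j\|_2\le C\omega(f,2^{-j}). \tag{B.2}$$

In particular, $\|Q_kf\|_n=o_p(1)$ for any random $k$ tending to infinity in probability.

Let $\Gamma(k)$ be the sum of $2^{j/2}\|G_j\|_n$ over $\lfloor\log_2k\rfloor\le j\le\log_2n$ and over the coordinates of $g$. Apply the Lemma to the columns of $Q_lg$. For $k=\hat k(S)$ and $l\in\{k,2k,\dots\}$ this gives

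$$n^{-1/2}|g^\top Q_lr|\le Cb_n^{1/2}\hat\sigma(S,k)\Gamma(k). \tag{B.3}$$

By Markov's inequality, $\Gamma(k)\le\Gamma(1)=O_p\{D_n(g)\}$. If $D_\infty(g)<\infty$ and $k\to\infty$ in probability, the same inequality applied to the tail of the series gives $\Gamma(k)=o_p(1)$.

*Concentration.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $z$ has independent, centered, uniformly sub-Gaussian coordinates and $H$ is a projection of rank $d$, then

$$\Pr(|z^\top Hz-Ez^\top Hz|>x)\le2\exp\{-c\min(x^2/d,x)\}.$$

Put $A_k=\eta^\top Q_k\eta/n$. The following statements hold uniformly in $k\in\mathcal K_n$. Inequalities hold with probability tending to one.

(i) $N(k)\ge ck$, where $c$ depends only on $m$ and the bounds in Assumption 1.

(ii) $A_k\ge\tau_0^2I/2$ and $\|P_k\eta\|^2=O_p(k)$.

(iii) If the vectors $z_k$ depend only on the $T_i$ and $\varepsilon_i$, then $|\eta^\top z_k|=O_p\{(\log\#\mathcal K_n)^{1/2}\}\|z_k\|$.

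(iv) If the projections $P_k^*$ depend only on the $T_i$ and have rank at most $N(k)+1$, then $\|P_k^*\varepsilon\|^2\le1.1\sigma^2N(k)+O_p(1)$.

(v) $\|Q_k(h+Xb)\|_n^2\ge c(|b|^2+\|Q_kh\|_n^2)$ for all $b\in R^q$.

To prove (i), let $F$ bound the density of $T$. The probability that, for some $k\le n/4$, the sample occupies at most $k/(2F)$ of the $k$ cells is at most $\sum_{k\le n/4}2^k2^{-n}\to0$. Among the occupied cells, a fraction $1/(m+1)$ have indices in one residue class modulo $m+1$. For each of these there is a B-spline that is positive inside it and zero on the others. This gives (i).

Given the $T_i$, the mean of $A_k$ is at least $\tau_0^2\{1-N(k)/n\}I$. The Hanson–Wright inequality, polarization and a union bound give the first part of (ii). By the same inequality, the conditional probability that $\|P_k^*\varepsilon\|^2$ exceeds $1.1\sigma^2N(k)+\sigma^2+x$ is at most $2\exp[-c\{N(k)+x\}]$. This is summable over $k$ by (i), which proves (iv). The second part of (ii) is proved in the same way. Statement (iii) is a sub-Gaussian union bound. The bounds in (iii) and (iv) do not depend on the choice of $z_k$ or $P_k^*$.

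Finally, (iii) applied to $Q_kh$ and to the columns of $Q_kg$ gives $\eta^\top Q_kX/n=A_k+o_p(1)$ and

$$\|Q_k(h+Xb)\|_n^2=\|Q_k(h+gb)\|_n^2+b^\top A_kb+o_p(|b|^2+\|Q_kh\|_n^2). \tag{B.4}$$

Since $\|Q_kh\|_n\le\|Q_k(h+gb)\|_n+C|b|$, statement (v) follows. Taking $h=0$ shows also that $H(\lambda)$ has rank $d=N+p$ for all $\lambda$.

## Appendix C. The knots selected for a given set of variables

Let $h$ be fixed, let $\beta$ depend on $n$ in any way, and let $S$ satisfy $\beta_{S^c}\to0$. We show that $k=\hat k(S)$ satisfies

$$k=o_p(n),\qquad\|Q_kh\|_n=o_p(1),\qquad\hat\sigma^2(S,k)=\sigma^2+o_p(1). \tag{C.1}$$

If $h$ is not a spline, then $\|Q_lh\|_n$ has a positive limit for each fixed $l\in\mathcal K$, so (C.1) implies that $k\to\infty$ in probability. For such $h$ and $b_n=2$ we also show that, in probability,

$$n\min_\lambda L_n\to\infty,\qquad\max_\lambda|U_n/L_n-1|\to0,\qquad L_n(S,k)/\min_lL_n(S,l)\to1. \tag{C.2}$$

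The argument follows Li (1987) and Shi and Tsai (1999).

Write $B=\|(I-H)\mu\|_n^2$. Then $L_n=B+\sigma^2d/n$, $U_n=B+\varepsilon^\top H\varepsilon/n$ and

$$\hat\sigma^2=\|\varepsilon\|_n^2+B+2\varepsilon^\top(I-H)\mu/n-\varepsilon^\top H\varepsilon/n.$$

Given all $(X_i,T_i)$, for $0<t<1$ and $x\ge0$,

$$\Pr\{|\varepsilon^\top H\varepsilon-\sigma^2d|+|\varepsilon^\top(I-H)\mu|>t(nL_n+x)\}\le4e^{-ct^2(nL_n+x)}. \tag{C.3}$$

Take $x=\sqrt n$ and sum over the at most $2^qn$ candidates. Uniformly in $\lambda$,

$$\hat\sigma^2=\|\varepsilon\|_n^2+B-\sigma^2d/n+o_p(L_n+n^{-1/2}). \tag{C.4}$$

For the given $S$ we have $B=O_p(1)$ and $d/n\le1/3$, uniformly over the knots. Since $w(d)\ge2d$ and $\log(1-y)\ge-3y/2$ on $[0,1/3]$,

$$\log\hat\sigma^2+w(d)/n\ge\log\sigma^2+\log(1+B/\sigma^2)+d/(2n)+o_p(1).$$

Let $k^\circ$ be the power of two nearest to $\sqrt n$. Then $L_n(S,k^\circ)=o_p(1)$, and at $k^\circ$ the left side is $\log\sigma^2+o_p(1)$. Hence $L_n(S,k)=o_p(1)$. Now (C.1) follows from (i), (v) and (C.4).

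Suppose that $h$ is not a spline. By (i) and (v), every candidate satisfies $nL_n(S',l)\ge c(n\|Q_lh\|_n^2+l)$. This proves the first limit in (C.2). It also shows that the sum of (C.3) over $\lambda$ tends to zero when $x=0$. The second limit follows, and the remainder in (C.4) improves to $o_p(L_n)$. For $b_n=2$, along any random sequence of candidates with $L_n=o_p(1)$, we therefore have

$$n\log\hat\sigma^2+w(d)=n\log\|\varepsilon\|_n^2+\{1+o_p(1)\}nL_n/\sigma^2.$$

Applying this to $(S,k)$ and to the minimizer of $L_n(S,\cdot)$ gives the third limit. ∎

## Appendix D. The proof of Theorem 1(1) and of the consistency of SIC

Put $\xi=h+\varepsilon$ and $Z_l=n^{-1/2}\eta^\top Q_l\xi$. By (iv), applied to the span of $V_l$ and $h$, all the $Q_l\xi$ are nonzero with probability tending to one, uniformly in $h$.

For a candidate $(S,k)$ with residual vector $r$, let $v=\sqrt n\{\hat\beta(S,k)-\beta\}$. If $l\in\{k,2k,\dots\}$, then $Q_lr=Q_l\xi-n^{-1/2}Q_lXv$. Substituting $X=g+\eta$ gives the identity

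$$\|Q_lr\|^2-\|Q_l\xi\|^2=v^\top(A_l-g^\top Q_lg/n)v-2v^\top(Z_l+n^{-1/2}g^\top Q_lr). \tag{D.1}$$

The normal equations $(X^\top r)_S=0$ become

$$\{(\eta^\top Q_kX/n)v\}_S=(Z_k+n^{-1/2}g^\top r)_S. \tag{D.2}$$

*No variable is missed.* By (B.2) and the law of large numbers, we can fix $K$ so that $\|Q_lg\|_n^2\le\tau_0^2/4$ for all $l\ge K$, with probability tending to one. Take $(S,k)=\hat\lambda$. Let $l$ be the first of $k,2k,\dots$ that is at least $K$, and put $s=\|Q_l\xi\|_n\le\|\xi\|_n$.

The model with all $q$ variables and spline space $V_l$ has residual sum of squares at most $ns^2$. Its penalty exceeds that of $\hat\lambda$ by at most $Ca_n$, because $l-k\le2K$. Hence $\|r\|^2\le ns^2\exp(Ca_n/n)$, and the left side of (D.1) is at most $Ca_ns^2$. By (ii), (iii) and (B.3),

$$\tau_0^2|v|^2/4\le Ca_ns^2+|v|\,s\,O_p\{\sqrt{\log n}+\sqrt{b_n}D_n(g)\}.$$

Therefore, for all the criteria and uniformly in $\beta$ and $h$,

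$$\sqrt n\,|\hat\beta-\beta|=\|\xi\|_n\,O_p\{\sqrt{a_n}+\sqrt{\log n}+\sqrt{b_n}D_n(g)\}. \tag{D.3}$$

This is $O_p(\sqrt{a_n})$ for a mixed criterion with $D_n(g)=o(\sqrt{a_n})$, and for SIC with $D_\infty(g)<\infty$. Condition (3.2) then gives $\Pr(\hat S\supseteq S_0)\to1$.

*No variable is added.* Passing to subsequences, we may suppose that $S_0$ does not depend on $n$. Fix $S\supsetneq S_0$, and put $k=\hat k(S)$ and $s=\|Q_k\xi\|_n$. Now $v$ vanishes outside $S$, and $\hat\sigma(S,k)\le s$. Multiplying (D.2) by $v_S^\top$ and using (ii) and (B.3), we get

$$|v|\le C\{|Z_k|+b_n^{1/2}s\,\Gamma(k)\}.$$

For the mixed criterion, $b_n^{1/2}\Gamma(k)=O_p\{D_n(g)\}=o_p(\sqrt{a_n})$. For SIC we also have $b_n^{1/2}\Gamma(k)=o_p(\sqrt{a_n})$, since there $h$ is not a spline and so $k\to\infty$.

We claim that $|Z_k|=s\,o_p(\sqrt{\log n})$. If $\mathcal K$ is dyadic, this follows from (iii), uniformly in $h$. In general,

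$$Z_k=n^{-1/2}\eta^\top\varepsilon+n^{-1/2}\eta^\top(Q_kh-P_k\varepsilon), \tag{D.4}$$

and $\|Q_kh-P_k\varepsilon\|_n=o_p(1)$ by (C.1) and (iv). Thus $s\to\sigma$ in probability, and (iii) again proves the claim.

Hence $|v|=s\,o_p(\sqrt{a_n})$, and

$$\mathrm{RSS}(S,k)=ns^2-\|Q_kXv\|_n^2=ns^2\{1-o_p(a_n/n)\},\qquad\mathrm{RSS}(S_0,k)\le ns^2.$$

It follows that $\mathrm{IC}(S,k)-\mathrm{IC}(S_0,k)\ge a_n-o_p(a_n)$, so $\Pr(\hat S=S)\to0$. This proves consistency. For a mixed criterion with dyadic $\mathcal K$, the only property of $h$ used is $\|\xi\|_n=O_p(1)$, which gives the stated uniformity.

*Efficiency.* Suppose that $h$ is not a spline. By consistency and (C.2), it remains to show that $\min_lL_n(S_0,l)/\min_\lambda L_n\to1$.

Let $(S^*,k^*)$ minimize $L_n$. Its risk is $o_p(1)$, so (v) gives $k^*\to\infty$, and hence $\|Q_{k^*}g\|_n=o_p(1)$. By (B.4) and (ii),

$$B(S^*,k^*)\ge\{1-o_p(1)\}\|Q_{k^*}h\|_n^2\ge\{1-o_p(1)\}B(S_0,k^*).$$

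The variance terms of these two candidates differ by at most $q\sigma^2/n=o_p(\min L_n)$. This completes the proof. ∎

## Appendix E. The proofs of (3.5) and (3.6)

Consider AIC or AICC, and let $\beta$ depend on $n$ arbitrarily. It suffices to prove (3.5) along subsequences on which $\sqrt n\beta\to u\in[-\infty,\infty]^q$ and the family $\mathcal S=\{S:|\beta_{S^c}|\le n^{-1/4}\}$ is constant. By (D.3), $\Pr(\hat S\in\mathcal S)\to1$.

Fix $S\in\mathcal S$, let $k=\hat k(S)$, and put $Z=n^{-1/2}\eta^\top\varepsilon$. Appendix C shows that $k\to\infty$ and $k=o_p(n)$. We claim that

$$A_k=\Sigma+o_p(1),\quad\|Q_kg\|_n=o_p(1),\quad n^{-1/2}g^\top r=o_p(1),\quad Z_k=Z+o_p(1). \tag{E.1}$$

The first three statements follow from (ii), (B.2) and (B.3). For the last we must bound the second term in (D.4).

If $\omega(h,t)^2\log(1/t)\to0$, then $L_n(S,k^\circ)=o_p(1/\log n)$ by (B.2). By (C.2), (iv) and (v), $\|Q_kh-P_k\varepsilon\|_n^2=o_p(1/\log n)$, and (iii) applies.

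If $\mathcal K$ is dyadic, the projections are nested. Within each of the sets $\{Q_lh:l\ge K\}$ and $\{P_l\varepsilon:l\le\delta n\}$, the squared distance between two vectors is then the difference of their squared norms. Such a set, of radius $\rho$ in $\|\cdot\|_n$, is covered by $1+\rho^2/x^2$ balls of radius $x$. Condition on the $T_i$ and $\varepsilon_i$. Dudley's entropy bound for sub-Gaussian processes (Vershynin, 2018, Theorem 8.1.3) shows that the expected supremum of $n^{-1/2}|\eta^\top z|$ over the set is at most

$$C\rho+C\int_0^\rho\{\log(1+\rho^2/x^2)\}^{1/2}dx\le C\rho.$$

By (B.2) and (iv), both radii are small for large $K$ and small $\delta$. Since $\Pr(K\le k\le\delta n)\to1$, (E.1) follows.

Let $S_\infty=\{j:|u_j|=\infty\}$ and $\Psi(v)=v^\top\Sigma v-2v^\top Z$. By (D.1) with $l=k$,

$$\mathrm{RSS}(S,k)-\|Q_k\xi\|^2=\Psi(v)+o_p(1+|v|^2).$$

If $S\not\supseteq S_\infty$, then $|v|\to\infty$. The model with all variables and the same knots has residual sum of squares at most $\|Q_k\xi\|^2$ and a bounded extra penalty. Hence $\Pr(\hat S=S)\to0$.

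Every $S\supseteq S_\infty$ belongs to $\mathcal S$. For such $S$, let $v(S)$ minimize $\Psi$ subject to $v_{S^c}=-u_{S^c}$. Equations (D.2) and (E.1) give

$$v=v(S)+o_p(1). \tag{E.2}$$

Moreover $X^\top Q_kX/n=\Sigma+o_p(1)$, and

$$n^{-1/2}X^\top Q_k\xi=Z_k+n^{-1/2}g^\top r+(g^\top Q_kX/n)v=Z+o_p(1).$$

Thus, at these same knots, every $S'\supseteq S_\infty$ has $\mathrm{RSS}(S',k)=\|Q_k\xi\|^2+\Psi\{v(S')\}+o_p(1)$. Put $\Delta(S)=\Psi\{v(S)\}/\sigma^2+2\,\#S$. The increments of $w$ are $2+o(1)$ at dimensions $o(n)$, so

$$\min_l\mathrm{IC}(S',l)-\min_l\mathrm{IC}(S,l)\le\mathrm{IC}(S',k)-\mathrm{IC}(S,k)=\Delta(S')-\Delta(S)+o_p(1).$$

Exchanging $S$ and $S'$ shows that the left side equals $\Delta(S')-\Delta(S)+o_p(1)$.

In the linear model for $\tilde Y$, the residual sum of squares at $\beta+v/\sqrt n$ is $\|\varepsilon\|^2+v^\top(\eta^\top\eta/n)v-2v^\top Z$. Hence that model excludes the same sets, has the same criterion differences up to $o_p(1)$, and also satisfies (E.2).

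Finally, $Z\to N(0,\sigma^2\Sigma)$ in distribution, and for $S\ne S'$ the difference $\Delta(S)-\Delta(S')$ is a nonconstant polynomial in $Z$. Ties therefore have limiting probability zero, which proves (3.5).

A mixed criterion has the same $\hat k(S_0)$ as the AIC or AICC on which it is based. Theorem 1(1) and (E.2) with $S=S_0$ give (3.6). ∎

## Appendix F. The proofs of Theorem 1(2) and Theorem 2(2)

We add to $h$ a component aligned with $g$ at each of many resolutions. Each component is too weak for the criterion to buy the knots that would fit it, but their effects on the coefficient of $X$ accumulate. A category argument then produces one fixed $h$. For earlier uses of category arguments against consistency, see Dembo and Peres (1994) and Boeken et al. (2026).

Let $\beta=0$. We use one coordinate of $X$ that satisfies the hypothesis on $D_n$, say the first, and write $X$ and $g$ for that coordinate. Let $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ refer to $L_2$ of the law of $T$. Scaling polynomials on each cell shows that, for $f\in V_k$ and $0\le s\le m$,

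$$\|f^{(s)}\|_2\le Ck^s\|f\|_T,\qquad\|f^{(s)}\|_\infty\le Ck^{s+1/2}\|f\|_T. \tag{F.1}$$

*Step 1: the resolutions of $g$.* Write $g=\sum_{j\ge0}g_j$, where $\sum_{j\le i}g_j$ is the $\langle\cdot,\cdot\rangle_T$-projection of $g$ onto $V_{2^i}$. Put $d_j=2^{j/2}\|g_j\|_T$ and $\Lambda_J=\sum_{j=1}^Jd_j$. Taking these projections as $\phi$ in (3.1) and using (F.1), we obtain $2^{i/2}\omega(g,2^{-i})\le C\sum_jd_j2^{-|i-j|/2}$. Therefore

$$D_{2^J}(g)\le C\sum_{s\ge0}2^{-s/2}(d_0+\Lambda_{J+s}). \tag{F.2}$$

Let $J=J(n)=\lfloor\log_2n/(2m+4)\rfloor$ and $M=2^J$, so that $n\ge M^{2m+4}$. In Step 2 we choose $\kappa>0$ depending only on $m$ and the bounds in Assumption 1. We claim that

$$\Lambda_J\to\infty,\qquad\kappa^2b_n\Lambda_J^2\ge16\tau^2a_n\ \text{ for infinitely many }n. \tag{F.3}$$

In Theorem 2(2) we have $a_n=b_n$, and (F.3) follows from (F.2) and $D_\infty(g)=\infty$. In Theorem 1(2), failure of (F.3) would give $\Lambda_J\le C\tau A^{1/2}J^{\gamma/2}$ for all large $J$. By (F.2) this would imply $\limsup D_n(g)/\sqrt{a_n}\le C_0\tau$ for a constant $C_0$ of the stated kind, contrary to the hypothesis.

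*Step 2: the perturbation.* Put $\psi_j=g_j/\|g_j\|_T$, with $\psi_j=0$ if $g_j=0$, and

$$u=u_n=\kappa\sigma(b_n/n)^{1/2}\sum_{j=1}^J2^{j/2}\psi_j\in V_M.$$

Then

$$n\|u\|_T^2\le2\kappa^2\sigma^2b_nM,\qquad\sqrt n\,\langle g,u\rangle_T=\kappa\sigma b_n^{1/2}\Lambda_J.$$

By (F.1), the $W^m$ norm of $u$ is $O\{(b_n/n)^{1/2}M^{m+1/2}\}$. Thus $u\to0$ in $W^m$, and also uniformly.

Since $\psi_j$ is orthogonal to $V_{2^{j-1}}$, (B.1) and (F.1) give $|\langle f,\psi_j\rangle_T|\le\min(1,Ck2^{-j})\|f\|_T$ for $f\in V_k$. Summing over $j$,

$$\sqrt n\,|\langle f,u\rangle_T|\le C\kappa\sigma(b_nk)^{1/2}\|f\|_T,\qquad f\in V_k. \tag{F.4}$$

Choose $K_0$ such that $g$ is at $\|\cdot\|_T$-distance less than $\tau$ from $V_k$ for all $k\ge K_0$. Let $h_*\in V_{k_*}$, where $k_*$ is a power of two, and suppose that $h_*\notin V_k$ for all $k<K_0$. Such functions $h_*$ are dense in $W^m$. Indeed, dyadic step functions approximate the $m$th derivative, and we have removed only finitely many finite-dimensional subspaces. In Steps 3 and 4 the true function is $h=h_*+u$.

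By (F.1), an orthonormal basis of $V_k$ has a sum of squares bounded pointwise by $Ck$. The sample and population matrices of inner products between such bases of $V_k$ and $V_l$ therefore differ by at most $Ckl/n$ in mean squared Frobenius norm. Summing over $k,l\le k_*M$ gives

$$|f_1^\top f_2/n-\langle f_1,f_2\rangle_T|\le\delta_n\|f_1\|_T\|f_2\|_T,\qquad f_1\in V_k,\ f_2\in V_l, \tag{F.5}$$

for all these $k$ and $l$, where $\delta_n=O_p(M^2/\sqrt n)=o_p(M^{-1/2})$.

Let $P_k^*$ be the projection onto the sampled span of $V_k$ and $h_*$. Call $k$ *deficient* if $k\le M$ and $h_*\notin V_k$. With probability tending to one, every other $k\in\mathcal K_n$ satisfies $\|P_k^*u\|^2\le C\kappa^2\sigma^2b_nk$. For $k\le M$ this follows from $P_k^*=P_k$, (F.4) and (F.5). For $k>M$ it follows from $\|u\|^2\le4\kappa^2\sigma^2b_nM$.

The constant $C$ here depends only on $m$ and the bounds in Assumption 1. By (i) we can therefore fix $\kappa$, independently of $h_*$, so that

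$$\|P_k^*u\|^2\le\sigma^2b_nN(k)/1000\quad\text{for all nondeficient }k. \tag{F.6}$$

*Step 3: the criterion does not resolve the perturbation.* Put $R=\|u+\varepsilon\|^2$ and $y_k=\|P_k^*(u+\varepsilon)\|$. Then $R/n\to\sigma^2$ in probability, $\mathrm{RSS}(\emptyset,k_*)\le R$, and

$$\mathrm{RSS}(\emptyset,k)\ge R-y_k^2+(\|Q_kh_*\|-y_k)_+^2. \tag{F.7}$$

By (iv), uniformly in $k$,

$$y_k^2\le1.05\|P_k^*\varepsilon\|^2+21\|P_k^*u\|^2\le1.16\sigma^2N(k)+21\|P_k^*u\|^2+O_p(1). \tag{F.8}$$

Suppose that $k$ is deficient. Then $h_*^{(m)}$ jumps at a point that is not a knot of $V_k$. For every $f\in V_k$, the function $h_*-f\in V_{kk_*}$ has the same jump in its $m$th derivative. By (F.1) and (F.5),

$$\|Q_kh_*\|^2\ge cnM^{-2m-1}\ge cM^3,$$

whereas $y_k^2=O_p(b_nM)$. Hence (F.7) gives $\mathrm{IC}(\emptyset,k)-\mathrm{IC}(\emptyset,k_*)\ge cM^3-Cb_n>0$ for all deficient $k$, with probability tending to one.

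For the other $k$, (F.8) and $\|u\|^2=o_p(n)$ give $y_k^2/R\le0.3$ with probability tending to one. Using $-\log(1-x)\le x/(1-x)$, (F.6) and $b_n\ge2$,

$$-n\log(1-y_k^2/R)\le1.45\,y_k^2/\sigma^2\le0.9\,b_nN(k)+O_p(1).$$

With (2.3) and (F.7), this yields

$$\mathrm{IC}(\emptyset,k)-\mathrm{IC}(\emptyset,k_*)\ge b_n\{0.1N(k)-O_p(1)\}.$$

By (i) we conclude that $\hat k(\emptyset)=O_p(1)$, and that $h_*\in V_{\hat k(\emptyset)}$ with probability tending to one.

*Step 4: the irrelevant variable enters.* Fix $k$ with $h_*\in V_k$, so that $k\ge K_0$. Then

$$X^\top Q_kY=X^\top u-X^\top P_ku+X^\top Q_k\varepsilon.$$

The first term has mean $n\langle g,u\rangle_T$ and variance at most $n\|u\|_\infty^2EX^2=o(n)$. The second is $O_p(\sqrt{nb_n})$ by (F.6), and the third is $O_p(\sqrt n)$. Also $\|Q_kX\|_n^2$ converges in probability to a limit smaller than $2\tau^2$. Since $\Lambda_J\to\infty$,

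$$n\log\frac{\mathrm{RSS}(\emptyset,k)}{\mathrm{RSS}(\{1\},k)}\ge\frac{(X^\top Q_kY)^2}{\hat\sigma^2(\emptyset,k)\|Q_kX\|^2}\ge\{1+o_p(1)\}\frac{\kappa^2b_n\Lambda_J^2}{2\tau^2}.$$

Along the subsequence in (F.3) this is at least $\{8+o_p(1)\}a_n$, while the extra penalty is at most $4a_n$.

Let $E_n(h)$ be the event that $\min_k\mathrm{IC}(\emptyset,k)\le\min_k\mathrm{IC}(\{1\},k)$ when $Y=h+\varepsilon$. It contains the event $\hat S=\emptyset$. Step 3 and the last display show that, along the subsequence,

$$\Pr\{E_n(h_*+u_n)\}\to0. \tag{F.9}$$

*Step 5: a fixed function.* Convergence in $W^m$ implies uniform convergence, and $\exp(\mathrm{IC}/n)$ is continuous in $Y$. By Fatou's lemma, $h\mapsto\Pr\{E_n(h)\}$ is upper semicontinuous. Hence

$$F_i=\{h\in W^m:\Pr\{E_n(h)\}\ge1/i\ \text{ for all }n\ge i\}$$

is closed. By (F.9) and $u_n\to0$, no $h_*$ is an interior point of $F_i$. The functions $h_*$ are dense, so $F_i$ is nowhere dense. Every $h$ outside $\bigcup_iF_i$ has $\liminf\Pr\{E_n(h)\}=0$, which gives (3.3). ∎
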